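# SHARP FEASIBILITY THRESHOLDS FOR ONE-PASS CONVEX APPROXIMATIONS OF GAUSSIAN QUADRATIC CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $m$ constraints $\langle A_kx,x\rangle\ge1$ in $\mathbb R^n$, where the $A_k$ are independent Gaussian (GOE) matrices and $n\to\infty$. We ask how many of them can be replaced by convex inner approximations before no feasible point is left. For DC linearization at one data-independent point of large norm, the sharp threshold is about $0.74\sqrt n$ with the shift splitting and $3.50\sqrt n$ with the spectral splitting. We then allow arbitrary convex sets, requiring only that each be chosen without seeing the later constraints. The best possible threshold in this class is $\alpha^*\sqrt n$, where $\alpha^*\approx12.31$ is explicit, and it is attained by linearizing at a moving point. The constraints themselves remain feasible for $m=o(n/\sqrt{\log n})$.

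*2020 Mathematics Subject Classification.* Primary: 90C26, 90C20; Secondary: 60D05.

*Key words and phrases.* DC programming, convex inner approximation, initial point, statistical dimension, sharp threshold.

## 1. Introduction

Let $A_0,\dots,A_m$ be real symmetric $n\times n$ matrices and let $q_k(x)=\langle A_kx,x\rangle$. We study the homogeneous quadratic program
$$\min\ q_0(x)\quad\text{s.t.}\quad q_k(x)\ge1,\quad k=1,\dots,m.\tag{1}$$
Gu, Xiao and Zhang [10, Section 4.2] treat (1) as a DC program. Their method must start from a feasible point, and in [10, Section 3.4] they propose to obtain one from a single convex program. Write $A_k=P_k-N_k$ with $P_k,N_k\succeq0$, and linearize $\langle P_kx,x\rangle$ at a point $y$. This gives the concave minorant
$$\hat q_k(x;y)=q_k(y)+2\langle A_ky,x-y\rangle-\langle N_k(x-y),x-y\rangle\le q_k(x)$$
and the convex set $C_k(y)=\{x:\hat q_k(x;y)\ge1\}$.

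Every point of $\bigcap_kC_k(y)$ is feasible for (1), but the intersection may be empty. How many constraints can this step absorb, and how many could it absorb with the best possible convex sets? The objective plays no role in this question. We list three ways of choosing the sets.

**1.1. The shift splitting.** The choice in [10] is $P_k=\rho_kI$ and $N_k=\rho_kI-A_k$, where $\rho_k=\max\{0,\lambda_{\max}(A_k)\}$.

**1.2. The spectral splitting.** Here $P_k=(A_k)_+$ and $N_k=(A_k)_-$ are the positive and negative parts of $A_k$, as in [13].

**1.3. One-pass convex approximations.** More generally, one may read the constraints in order and replace the $k$th by any closed convex subset of $\{q_k\ge1\}$, chosen with knowledge of $A_1,\dots,A_k$. This includes nonquadratic and nonsmooth DC decompositions of each constraint, as well as polyhedral and conic restrictions. No limit is placed on the computation used.

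For several indefinite constraints, semidefinite relaxation has no data-independent guarantee [11], which is one reason to use inner approximations. The possibility that these are empty is well known, and slack variables are introduced in [12, 13] to deal with it. DC decompositions of a single function are compared in [1, 5], and the maximal convex subsets of a single homogeneous quadratic region are characterized in [15]. These works do not give thresholds for many such sets to intersect. The kinematic theory of [2] does give thresholds, but for cones in independent random orientations, whereas our sets may be aligned on purpose. Barvinok and Rudelson [4] give a sufficient condition for solving quadratic equations that holds for $c\sqrt n$ random ones; it does not concern inner approximations. We know of no earlier threshold for the question above.

In this paper, we answer it for Gaussian data. For a standard normal variable $\zeta$, put
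$$\psi(t)=\mathbb E[t-\zeta]_+^2,\qquad\Theta(t)=\int_0^t\frac{ds}{\psi(s)},\qquad\nu_0=\frac4{3\pi},$$
$$\alpha(\nu)=\frac{2\sqrt2}{\nu}\max_{t>0}\frac t{\psi(t)},\qquad\alpha^*=\frac{2\sqrt2}{\nu_0}\,\Theta(\infty).\tag{2}$$
The function $1/\psi$ is Gardner's perceptron capacity [8]. For a data-independent point $y$ with $\|y\|/n^{1/4}\to\infty$, we show that the thresholds for 1.1 and 1.2 are $\alpha(2)\sqrt n$ and $\alpha(\nu_0)\sqrt n$. Our main result is that the optimal threshold over the whole class 1.3 is $\alpha^*\sqrt n$.

The main difficulty is to control arbitrary convex sets. We project two Gaussian vectors onto the cone that such a set generates. The vectors are mirror images in the negative eigenspace of $A_k$, although each one separately is independent of $A_k$. Convexity forces $q_k$ to be nonnegative at the sum of the two projections, and this costs a definite amount of statistical dimension.

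Section 2 collects the tools. Section 3 contains the estimate for one constraint, the algorithm and the threshold theorems. The constants are evaluated in Section 4.

## 2. Preliminaries

All limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one. The symbols $O_P$ and $o_P$ denote bounds in probability. On $[0,\infty)$ the function $\psi$ is increasing and $\max\{1/2,t^2\}\le\psi(t)\le1+t^2$. Hence $\Theta(\infty)$ is finite, and the maximum in (2) is attained at some $t_*>0$.

**Definition 2.1.** A *GOE matrix* is $A=(G+G^T)/\sqrt{2n}$, where $G$ has independent standard normal entries. From now on, $A_1,\dots,A_m$ are independent GOE matrices.

**Definition 2.2.** A *one-pass convex approximation* is a sequence of closed convex sets $C_k\subseteq\{q_k\ge1\}$ such that $C_k$ is a measurable function of $A_1,\dots,A_k$ and of auxiliary randomness independent of the data.

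**Definition 2.3.** Let $g\sim N(0,I)$. The *Gaussian width* of a bounded set $T$ is $w(T)=\mathbb E\sup_{z\in T}\langle g,z\rangle$. The *statistical dimension* [2] of a closed convex cone $K$ is $\delta(K)=\mathbb E\|\Pi_Kg\|^2$, where $\Pi_K$ is the metric projection.

**Lemma 2.4.** *Let $A$ be a GOE matrix.*

*(i) The law of $A$ is orthogonally invariant, and*
$$n\,\mathbb E\langle Aa,b\rangle\langle Ac,d\rangle=\langle a,c\rangle\langle b,d\rangle+\langle a,d\rangle\langle b,c\rangle.$$
*For a unit vector $e$ we have $\sqrt nAe=\sqrt2\,\zeta e+h$, where $\zeta\sim N(0,1)$, $h\sim N(0,I-ee^T)$ and the compression of $A$ to $e^\perp$ are independent.*

*(ii) The spectral distribution of $A$ tends in probability to the semicircle law on $[-2,2]$. For each $\varepsilon>0$, outside an event of exponentially small probability, $\|A\|$ and $\lambda_{\max}(A)$ are within $\varepsilon$ of $2$, and $n^{-1}\operatorname{tr}A_\pm$ are within $\varepsilon$ of $\nu_0$.*

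*Proof.* Part (i) is a covariance computation. For (ii), see [3, Chapter 2] and note that $\frac1{2\pi}\int_0^2s\sqrt{4-s^2}\,ds=\nu_0$. ∎

**Lemma 2.5.** *The following hold with an absolute constant $c_0$.*

*(i) A $\kappa$-Lipschitz function of a standard Gaussian vector has variance at most $\kappa^2$.*

*(ii) If the map $F$ is $\kappa$-Lipschitz on $T$, then $w(F(T))\le\kappa w(T)$.*

*(iii) If $T$ and $S$ are compact sets of unit vectors and $\Gamma$ has independent standard normal entries, then*
$$\mathbb E\min_{z\in T}\max_{\lambda\in S}\langle\lambda,\Gamma z\rangle\ge w(S)-w(T).$$

*(iv) A centered $\kappa$-Lipschitz function of a uniform point of the sphere $S^{n-1}$, or of $SO(n)$ with the Frobenius metric, has subgaussian norm at most $c_0\kappa/\sqrt n$.*

*(v) If a centered process $(F_z)_{z\in T}$ has increments of subgaussian norm at most $\kappa\|z-z'\|$, then $\mathbb E\sup_TF_z\le c_0\kappa w(T)$.*

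*Proof.* Part (i) is the Gaussian Poincaré inequality [6], and (iii) is Gordon's inequality [9]. For the Sudakov–Fernique inequality (ii), the concentration bounds (iv) and Talagrand's comparison theorem (v), see [16, Chapters 5, 7 and 8]. ∎

The covariance of $Av$ is at most $2\|v\|^2I/n$. Thus, for fixed $v$ and a fixed set $U$ in the ball of radius $\sqrt L$ about the origin,
$$\mathbb E\sup_{u\in U}\langle Av,u\rangle\le\sqrt{2/n}\,\|v\|\,w(U),\qquad\operatorname{Var}\sup_{u\in U}\langle Av,u\rangle\le2\|v\|^2L/n.\tag{3}$$

## 3. One-pass convex approximations

We first bound the effect of one constraint on an arbitrary cone. We then give an algorithm that matches this bound.

### 3.1. Loss of statistical dimension

Let $K$ be a deterministic closed convex cone, $A$ a GOE matrix and $q(x)=\langle Ax,x\rangle$. Let $C\subseteq K\cap\{q\ge0\}$ be a closed convex cone depending measurably on $A$. Put
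$$D=\delta(K),\qquad\Delta=D-\delta(C),$$
so that $\Delta$ is a function of $A$. For $g\in\mathbb R^n$ and a parameter $L\ge1$, define
$$x_g=\Pi_Kg,\qquad\ell_g(z)=\|z-g\|^2-\|x_g-g\|^2,\qquad U_g=\{z-x_g:z\in K,\ \ell_g(z)\le L\}.$$
For standard Gaussian $g$, let
$$\mu=\mathbb Ex_g,\qquad r_g=x_g-\mu,\qquad V=\mathbb E\|r_g\|^2=D-\|\mu\|^2.$$

Write $\ell_g^C=\ell_g(\Pi_Cg)=\|\Pi_Kg\|^2-\|\Pi_Cg\|^2\ge0$. If $g$ is standard Gaussian and independent of $A$, then
$$\mathbb E[\ell_g^C\mid A]=\Delta.\tag{4}$$
Since $C$ is a convex cone, for all $g$ and $g'$ we have
$$q(\Pi_Cg+\Pi_Cg')\ge0.\tag{5}$$
Note that $\ell_g^C\le L$ implies $\Pi_Cg-x_g\in U_g$. The first lemma shows that $U_g$ is small. Localized widths are used in a related way in [7].

**Lemma 3.1.** *(i) We have $0\in U_g$. Every $u\in U_g$ satisfies $\|u\|\le\sqrt L$ and $|\langle g,u\rangle|\le L+\sqrt L\|x_g\|$.*

*(ii) Let $Z_g(v)=\sup_{z\in K}\{2\langle v,z-x_g\rangle-\ell_g(z)\}\ge0$. If $g$ is standard Gaussian and $v$ is an independent centered Gaussian vector with covariance at most $s^2I$, then $\mathbb EZ_g(v)\le s^2D$. Moreover, $\mathbb Ew(U_g)\le\sqrt{LD}$.*

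*Proof.* We have $\ell_g(x_g+u)=\|u\|^2+2\langle x_g-g,u\rangle$, and the last term is nonnegative when $x_g+u\in K$. This gives (i).

Next, $\ell_g(z)=\|z\|^2-2\langle g,z\rangle+\|x_g\|^2$, so
$$Z_g(v)=\|\Pi_K(g+v)\|^2-\|x_g\|^2-2\langle v,x_g\rangle.$$
The function $\|\Pi_K\cdot\|^2$ is convex and positively homogeneous of degree two. Jensen's inequality therefore gives $\mathbb EZ_g(v)\le(1+s^2)D-D$. Taking $v\sim N(0,s^2I)$, we get $2s\,\mathbb Ew(U_g)\le L+s^2D$. Now choose $s=\sqrt{L/D}$. ∎

Let $g$ be standard Gaussian and independent of $A$. Let $g_+$ and $g_-$ be its components in the positive and negative eigenspaces of $A$, and define the *reflected vector*
$$g'=g_--g_+.$$
Then $g'$ is also standard Gaussian and independent of $A$, and $(A,g',g)$ has the same law as $(A,g,g')$.

**Lemma 3.2.** *Suppose that $D\to\infty$ and $1\le L=o(D)$. Uniformly in $u\in U_g$ and $u'\in U_{g'}$,*
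$$q(x_g+u+x_{g'}+u')=4q(\mu)+4\langle A\mu,u+u'\rangle-(4\nu_0+o_P(1))\frac{D^2}n+O_P\Big(\sqrt{\tfrac{(V+L)LD}{n}}\Big).\tag{6}$$

*Proof.* The argument of $q$ is $2\mu+z$, where $z\in T:=r_g+r_{g'}+U_g+U_{g'}$. Both $\langle A\mu,r_g\rangle$ and $\langle A\mu,r_{g'}\rangle$ are $O_P(\sqrt{VD/n})$. It remains to show that, uniformly on $T$, $q(z)$ equals the last two terms of (6).

Lemma 3.1 gives
$$\varrho:=\sup_T\|z\|=O_P(\sqrt{V+L}),\qquad w(T\cup\{0\})\le w(T)+\varrho=O_P(\sqrt{LD}).\tag{7}$$
Lemma 2.4(ii) gives
$$\|g_\pm\|^2=(\tfrac12+o_P(1))n,\qquad q(g_\pm)=(\pm\nu_0+o_P(1))n,\qquad\langle g,g'\rangle=o_P(n).\tag{8}$$

We first locate $T$ relative to $g$ and $g'$. By Lemma 2.5(i), $\langle g,x_g\rangle=\|x_g\|^2=D+o_P(D)$. Also $\langle g,\mu\rangle=O_P(\sqrt D)$. With Lemma 3.1(i), this yields $\langle g,p\rangle=D+o_P(D)$ uniformly in $p\in r_g+U_g$.

Write $g'=\gamma g+g^\perp$ with $g^\perp\perp g$, so that $\gamma=o_P(1)$. The law of $(A,g,g')$ is invariant under a simultaneous orthogonal change of coordinates. Given $g$, the direction of $g^\perp$ is therefore uniform in the hyperplane orthogonal to $g$, and $\|g^\perp\|\le\|g\|$. Hence
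$$\sup_{p\in r_g+U_g}|\langle g^\perp,p\rangle|=O_P\big(\|r_g\|+w(U_g)\big)=O_P(\sqrt{LD})=o_P(D).$$
It follows that $\langle g',p\rangle=o_P(D)$. The same holds with $g$ and $g'$ exchanged. Since $g_\mp=(g\pm g')/2$, we obtain, uniformly on $T$,
$$\langle g_-,z\rangle=D+o_P(D),\qquad\langle g_+,z\rangle=o_P(D).\tag{9}$$

The space $E=\operatorname{span}\{g,g'\}$ is a plane w.h.p. Given $(A,g,g')$, let $O$ be a uniform rotation fixing $E$ pointwise. By the same invariance, $(OAO^T,g,g')$ has the law of $(A,g,g')$. As $T$ depends only on $(g,g')$, we may estimate $q(O^Tz)$ in place of $q(z)$.

Since $\langle Ag_+,g_-\rangle=0$, averaging over $O$ gives
$$\mathbb E_O\,q(O^Tz)=\sum_\pm\frac{q(g_\pm)}{\|g_\pm\|^4}\langle g_\pm,z\rangle^2+\frac{\operatorname{tr}(A\Pi_{E^\perp})}{n-2}\|\Pi_{E^\perp}z\|^2.$$
By (8) and (9), the sum is $-(4\nu_0+o_P(1))D^2/n$. The last term is $O_P(\varrho^2/n)$, because $\operatorname{tr}A$ and $\|A\|$ are $O_P(1)$.

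Finally, let $F_z=q(O^Tz)-\mathbb E_O\,q(O^Tz)$. For $z,z'\in T\cup\{0\}$, the function
$$O\mapsto q(O^Tz)-q(O^Tz')=\langle AO^T(z-z'),O^T(z+z')\rangle$$
is $4\varrho\|A\|\|z-z'\|$-Lipschitz. Applying Lemma 2.5(iv) and (v) to $\pm F$, we get
$$\mathbb E_O\sup_T|F_z|=O\big(\varrho\|A\|\,w(T\cup\{0\})/\sqrt n\big).$$
By (7), this is the error term in (6). ∎

Expansion (6) is precise enough when $x_g$ is close to its mean. Otherwise the loss is large for a different reason.

**Lemma 3.3.** *If $D=O(\sqrt n)$ and $V/\sqrt n\to v>0$, then $\Delta\to\infty$ in probability.*

*Proof.* Fix $L_0\ge1$, $\eta\in(0,1)$ and an even integer $J$, and set $L=L_0/\eta$. Let $g_1,\dots,g_J$ be standard Gaussian vectors, independent of each other and of $A$. Write $x_i,r_i,U_i,\ell_i^C$ for the corresponding objects, and put
$$b_i=|q(x_i)|+|q(\mu)|+2|\langle A\mu,r_i\rangle|+6\sqrt{D/n}\,w(U_i)+7L.$$
By Lemmas 2.4(i) and 3.1, $\mathbb Eb_i\le B$ for a constant $B$ independent of $n$ and $J$.

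W.h.p. $\|A\|\le3$ and $\|x_i+x_j\|\le2.1\sqrt D$ for all $i,j$. By (3), w.h.p. we also have
$$2\langle A(x_i+x_j),u\rangle\le6\sqrt{D/n}\,w(U_i)+L\qquad\text{for all }i,j\text{ and }u\in U_i.$$
On these events, expanding (5) shows that
$$0\le b_i+b_j+2\langle Ar_i,r_j\rangle\qquad\text{whenever }\ell_i^C,\ell_j^C\le L.\tag{10}$$

Call $i$ *good* if $\ell_i^C\le L$ and $b_i\le B/\eta$. By (4) and Markov's inequality, $\Pr\{\Delta\le L_0,\ i\text{ is not good}\}\le2\eta$. So the probability that $\Delta\le L_0$ and fewer than $J/2$ indices are good is at most $4\eta$. Join $i\ne j$ by an edge if $\langle Ar_i,r_j\rangle<-B/\eta$. By (10), w.h.p. the good indices form an independent set.

Lemma 2.5(i) gives $\operatorname{Var}\|r_i\|\le1$ and $\operatorname{Cov}(r_i)\preceq I$. Thus $\|r_i\|^2/\sqrt n\to v$ in probability, and $\mathbb E\langle r_i,r_j\rangle^2\le V$ for $i\ne j$. By Lemma 2.4(i), the variables $\langle Ar_i,r_j\rangle$, $i<j$, converge jointly to independent $N(0,v^2)$ variables. The limiting graph has independent edges of some probability $p>0$ that does not depend on $J$. Therefore
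$$\limsup\Pr\{\Delta\le L_0\}\le4\eta+2^J(1-p)^{\binom{J/2}2}.$$
Let $J\to\infty$ and then $\eta\to0$. ∎

**Lemma 3.4.** *The following hold for all $K$ and $C$ as above.*

*(i) There are absolute constants $c,M_0>0$ such that $\Pr\{\Delta\ge cD^2/n\}\ge1/2$ whenever $D\ge M_0\sqrt n$.*

*(ii) Given $0<\varepsilon<M$, there are $L$ and $n_0$ such that, if $n\ge n_0$ and $\varepsilon\sqrt n\le D\le M\sqrt n$, then*
$$\mathbb E\min\{\Delta,L\}\ge(\tfrac12-\varepsilon)\,\psi(t),\qquad\text{where }t=\frac{\nu_0D}{\sqrt{2n}}.$$

*Proof.* (i) Otherwise, for each $j\ge1$ there is an example with $\Lambda:=D^2/n\ge j^2$ and $\Pr\{\Delta<\Lambda/j\}>1/2$. Since $\Lambda\le D\le n$, both $D$ and $n$ tend to infinity along this sequence.

Take $L=4\Lambda/j$. By (4), with probability at least $1/4$ we have both $\ell_g^C\le L$ and $\ell_{g'}^C\le L$. By (3) and Lemma 3.1, the first two terms and the last term on the right of (6) are $O_P(\sqrt{L\Lambda})=o_P(\Lambda)$. So w.h.p. the right side of (6) is negative for all $u$ and $u'$. This contradicts (5).

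(ii) Choose $a\ge1$ such that
$$\mathbb E\big([t-\zeta]_+^2\,1_{\zeta\ge-a}\big)\ge(1-\varepsilon)\psi(t)\qquad\text{for }0\le t\le M,$$
and let $L=2(M+a)^2\ge\psi(M)$. Suppose that there are counterexamples with $n\to\infty$. Passing to a subsequence, we may assume that $V/\sqrt n$ converges. Lemma 3.3 excludes a positive limit. Hence $V=o(D)$ and $\|\mu\|^2\sim D$.

Let $e=\mu/\|\mu\|$ and write $\sqrt nAe=\sqrt2\,\zeta e+h$ as in Lemma 2.4(i). By Lemma 3.1, $|\langle h,u\rangle|=O_P(\sqrt D)$ uniformly on $U_g$ and on $U_{g'}$. Thus the right side of (6) equals
$$\frac{4D}{\sqrt n}\Big(\sqrt2\,(\zeta-t)+\frac{\langle h,u+u'\rangle}{\sqrt D}+o_P(1)\Big).\tag{11}$$

Put $\lambda=[t-\zeta]_+1_{\zeta\ge-a}$ and $s=\lambda/\sqrt{2D}$. If $\ell_g^C,\ell_{g'}^C\le L$, take $u=\Pi_Cg-x_g$ and $u'=\Pi_Cg'-x_{g'}$. Then (5) and (11) give
$$\ell_g^C+\ell_{g'}^C+Z_g(sh)+Z_{g'}(sh)\ge2s\langle h,u+u'\rangle\ge2\lambda^2-o_P(1).$$
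In the other case the left side exceeds $L\ge2\lambda^2$. Consequently
$$\xi=\big[2\lambda^2-\ell_g^C-\ell_{g'}^C-Z_g(sh)-Z_{g'}(sh)\big]_+$$
is bounded by $L$ and tends to zero in probability. By (4),
$$2\Delta\ge2\lambda^2-\mathbb E\big[Z_g(sh)+Z_{g'}(sh)+\xi\mid A\big].$$
The right side is at most $L$, so $\Delta$ may be replaced by $\min\{\Delta,L\}$.

The variables $\zeta,h,g$ are independent, and so are $\zeta,h,g'$. Lemma 3.1(ii), applied given $\zeta$, bounds the conditional mean of each $Z$ term by $s^2D=\lambda^2/2$. Taking expectations,
$$2\,\mathbb E\min\{\Delta,L\}\ge\mathbb E\lambda^2-o(1)\ge(1-\varepsilon)\psi(t)-o(1).$$
Since $\psi(t)\ge1/2$, this contradicts the choice of the sequence. ∎

### 3.2. Algorithm

We use splittings of the following kind.

**Assumption 1.** $N_k=N(A_k)$ for a measurable map $N$ such that $N(A)\succeq0$, $N(A)+A\succeq0$, and $N(QAQ^T)=QN(A)Q^T$ for all orthogonal $Q$. There are constants $\beta$ and $\nu$ such that, for each $\varepsilon>0$,
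$$\Pr\{\|N_1\|>\beta\ \text{ or }\ |n^{-1}\operatorname{tr}N_1-\nu|>\varepsilon\}=o(n^{-1/2}).$$

By Lemma 2.4(ii), this holds with $\nu=2$ for the shift splitting and with $\nu=\nu_0$ for the spectral splitting. In all cases $\nu\ge\nu_0$, because $\operatorname{tr}N(A)\ge\operatorname{tr}A_-$.

The algorithm below builds the sets together with a candidate common point. Its update is a relaxation step in the spirit of [14].

**Algorithm OPL (one-pass linearization)**

**Step 0.** Choose a unit vector $e$ independent of the data, a scale $R>0$, deterministic margins $t_1,\dots,t_m\ge0$, and either the *fixed* or the *moving* mode. Set $y_0=e$ and $k=1$.

**Step 1.** Let $p_k=e$ in the fixed mode and $p_k=y_{k-1}$ in the moving mode. Replace the $k$th constraint by $C_k(Rp_k)$.

**Step 2.** With $e_k=p_k/\|p_k\|$, write $\sqrt nA_ke_k=\sqrt2\,\zeta_ke_k+h_k^\perp$, where $h_k^\perp\perp e_k$. Draw a fresh standard normal $\zeta_k'$ and set
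$$h_k=h_k^\perp+\zeta_k'e_k,\qquad s_k=\frac{[t_k-\zeta_k]_+}{\sqrt{2n}},\qquad y_k=y_{k-1}+\frac{s_k}{\sqrt n}h_k.$$

**Step 3.** If $k=m$, return $Ry_m$. Otherwise increase $k$ by one and go to Step 1.

Both modes produce one-pass convex approximations. Let $I_k=\{j\le m:j\ne k\}$ in the fixed mode and $I_k=\{j\le m:j>k\}$ in the moving mode.

**Lemma 3.5.** *Suppose that Assumption 1 holds, $m=O(\sqrt n)$, and the margins are uniformly bounded. Then, uniformly in $k$,*
$$\sqrt{n/2}\;\hat q_k(y_m;p_k)\ge t_k-\frac{\nu}{2\sqrt{2n}}\sum_{j\in I_k}\psi(t_j)-o_P(1).\tag{12}$$

*Proof.* By Lemma 2.4(i), the pairs $(\zeta_j,h_j)$ are independent standard Gaussian vectors in $\mathbb R^{1+n}$. Those with $j\in I_k$ are independent of $(A_k,p_k)$. We have
$$y_m-p_k=\frac{s_k}{\sqrt n}h_k+v_k,\qquad v_k=\frac1{\sqrt n}\sum_{j\in I_k}s_jh_j.$$
Given $A_k$, $p_k$ and $(\zeta_j)_{j\in I_k}$, the vector $v_k$ is $N(0,\sigma_k^2I/n)$ with $\sigma_k^2=\sum_{j\in I_k}s_j^2$. Kolmogorov's inequality gives, uniformly in $k$,
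$$\sigma_k^2=\frac1{2n}\sum_{j\in I_k}\psi(t_j)+o_P(n^{-1/2}).$$

Gaussian tail bounds, Assumption 1 and a union bound show that w.h.p., for all $k$,
$$\|A_k\|\le3,\quad\|N_k\|\le\beta,\quad|\zeta_k|,|\zeta_k'|\le\log n,\quad\big|\|h_k^\perp\|^2-n\big|\le\sqrt n\log n,$$
$$\|p_k-e\|+\|v_k\|=O(n^{-1/4}),\quad\langle A_kp_k,v_k\rangle=O(n^{-3/4}\log n),\quad\langle N_kv_k,v_k\rangle=(\nu+o(1))\sigma_k^2.$$
Up to errors $o(n^{-1/2})$, the three terms of $\hat q_k(y_m;p_k)$ are then $\sqrt{2/n}\,\zeta_k$, $2s_k$ and $-\nu\sigma_k^2$. Since $\zeta_k+[t_k-\zeta_k]_+\ge t_k$, (12) follows. ∎

### 3.3. Threshold analysis

We begin with the initialization proposed in [10].

**Theorem 3.6.** *Suppose that Assumption 1 holds, $y\ne0$ is independent of the GOE data, and $m/\sqrt n\to\alpha\in(0,\infty)$.*

*(i) If $\alpha<\alpha(\nu)$ and $\|y\|/n^{1/4}\to\infty$, then $\bigcap_kC_k(y)\ne\emptyset$ w.h.p.*

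*(ii) If $\alpha>\alpha(\nu)$, then $\bigcap_kC_k(y)=\emptyset$ w.h.p.*

*Proof.* Write $y=Re$ with $\|e\|=1$, and note that $\hat q_k(Rx;Re)=R^2\hat q_k(x;e)$.

(i) Run the fixed mode with $t_k=t_*$. The right side of (12) tends to $t_*-\nu\alpha\psi(t_*)/(2\sqrt2)>0$. Since $R^2/\sqrt n\to\infty$, w.h.p. $Ry_m$ lies in every $C_k(y)$.

(ii) Let $\zeta_k=\sqrt{n/2}\,q_k(e)$, $\lambda_k=[t_*-\zeta_k]_+$ and $\psi_*=\psi(t_*)$. From $t_*\psi'(t_*)=\psi_*$ and $\psi'(t_*)=2\mathbb E\lambda_k$ we get
$$\mathbb E\lambda_k=\frac{\psi_*}{2t_*},\qquad\mathbb E\lambda_k^2=\psi_*,\qquad\mathbb E\lambda_k\zeta_k=-\frac{\psi_*}2.$$
By Lemma 2.4(i), the vector $b=\sum_k\lambda_kA_ke$ satisfies $\|b\|^2=(\psi_*+o_P(1))m$. We claim that
$$\bar N:=\sum_k\lambda_kN_k\succeq\Big(\frac{\nu\psi_*}{2t_*}-o_P(1)\Big)mI.\tag{13}$$

Fix $\varepsilon>0$ and condition on the spectra of the $N_k$. W.h.p. they all satisfy $\|N_k\|\le\beta$ and $n^{-1}\operatorname{tr}N_k\ge\nu-\varepsilon$. For a fixed unit vector $d$, the events $\langle N_kd,d\rangle<\nu-2\varepsilon$ are independent. By Lemma 2.5(iv), each has probability at most $2e^{-c'n}$, where $c'=c'(\varepsilon,\beta)>0$. The probability that at least $J$ of them occur is at most $(2me^{-c'n})^J$.

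For a large constant $J$, we can take a union bound over an $\varepsilon/(2\beta)$-net of the sphere with at most $(1+4\beta/\varepsilon)^n$ points. So w.h.p. every unit vector $d$ satisfies $\langle N_kd,d\rangle\ge\nu-3\varepsilon$ for all but $J$ indices. As $N_k\succeq0$ and $\max_k\lambda_k=o_P(m)$, this proves (13).

Consequently, uniformly in $d\in\mathbb R^n$,
$$\sum_k\lambda_k\hat q_k(e+d;e)=\sqrt{\tfrac2n}\sum_k\lambda_k\zeta_k+2\langle b,d\rangle-\langle\bar Nd,d\rangle\le-\frac{\alpha\psi_*}{\sqrt2}+\frac{2t_*}\nu+o_P(1).$$
The limit is negative when $\alpha>\alpha(\nu)$, so the sets have no common point. ∎

The next theorem is our main result.

**Theorem 3.7.** *Let $A_1,\dots,A_m$ be independent GOE matrices.*

*(i) If $m/\sqrt n\to\alpha\in(0,\alpha^*)$, then there is a one-pass convex approximation with $\bigcap_kC_k\ne\emptyset$ w.h.p. It is given by the moving mode of Algorithm OPL with the spectral splitting and suitable margins.*

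*(ii) If $\liminf m/\sqrt n>\alpha^*$, then every one-pass convex approximation satisfies $\bigcap_kC_k=\emptyset$ w.h.p.*

*Proof.* (i) Choose $\varepsilon>0$ with $\Theta(\varepsilon)+\nu_0\alpha/(2\sqrt2)<\Theta(\infty)$, and define the margins by
$$\Theta(t_k)=\Theta(\varepsilon)+\frac{\nu_0}{2\sqrt{2n}}(m-k).$$
They are uniformly bounded, and $t_m=\varepsilon$. Since $\psi$ is increasing, $t_{j-1}-t_j\ge\nu_0\psi(t_j)/(2\sqrt{2n})$. Summing over $j>k$ shows that the right side of (12) is at least $\varepsilon-o_P(1)$. With $R^2=\sqrt n/\varepsilon$, w.h.p. $Ry_m$ lies in every $C_k(Rp_k)$.

(ii) Let $\hat C_k\subseteq\{q_k\ge0\}$ be the closed convex cone generated by $C_k\cup\{0\}$. Put
$$K_0=\mathbb R^n,\qquad K_k=K_{k-1}\cap\hat C_k,\qquad D_k=\delta(K_k).$$
A common point of the $C_k$ is nonzero, so it suffices to prove that $K_m=\{0\}$ w.h.p. Given $A_1,\dots,A_{k-1}$ and the auxiliary randomness, Lemma 3.4 applies with $K=K_{k-1}$ and $C=K_k$.

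Fix $\varepsilon\in(0,1/4)$ and $M\ge\max\{1,M_0\}$. We use three consecutive blocks of constraints, of lengths
$$k_1=\Big\lceil\frac{4\sqrt n}{cM}\Big\rceil,\qquad k_2=\Big\lceil\frac{\alpha^*\sqrt n}{1-4\varepsilon}\Big\rceil,\qquad k_3=\lceil5\varepsilon\sqrt n\rceil.$$
For small $\varepsilon$ and large $M$, their total length is at most $m$ for all large $n$.

*First block.* Call step $k$ a success if $D_{k-1}\le M\sqrt n$ or $D_{k-1}-D_k\ge cD_{k-1}^2/n$. By Lemma 3.4(i), each step succeeds with conditional probability at least $1/2$. So w.h.p. there are at least $k_1/4$ successes. If $D_{k_1}>M\sqrt n$, every success increases $1/D_k$ by at least $c/n$. This gives $1/D_{k_1}\ge1/(M\sqrt n)$, a contradiction. Hence $D_{k_1}\le M\sqrt n$ w.h.p.

*Second block.* Let $\tau_k=\nu_0D_k/\sqrt{2n}$, and take $L$ from Lemma 3.4(ii). Put
$$\xi_k=\frac{\min\{D_{k-1}-D_k,L\}}{\psi(\tau_{k-1})}\qquad\text{if }\varepsilon\sqrt n\le D_{k-1}\le M\sqrt n,$$
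and $\xi_k=1/2$ otherwise. These variables are bounded and have conditional means at least $1/2-\varepsilon$. By Azuma's inequality, w.h.p. their sum over the block is at least $(1/2-2\varepsilon)k_2\ge\alpha^*\sqrt n/2$.

Suppose that $D_{k_1+k_2}\ge\varepsilon\sqrt n$. Then the first formula for $\xi_k$ applies throughout the block. Summing over the block and using that $\psi$ is increasing, we get
$$\Theta(\infty)>\Theta(\tau_{k_1})-\Theta(\tau_{k_1+k_2})\ge\sum_k\frac{\tau_{k-1}-\tau_k}{\psi(\tau_{k-1})}\ge\frac{\nu_0}{\sqrt{2n}}\sum_k\xi_k\ge\Theta(\infty),$$
which is impossible. Hence $D_{k_1+k_2}<\varepsilon\sqrt n$ w.h.p.

*Third block.* Condition on the first two blocks. Suppose that $K=K_{k_1+k_2}$ is nonzero and $\delta(K)<\varepsilon\sqrt n$. Let $T=\{xx^T:x\in K,\ \|x\|=1\}$. The map $x\mapsto xx^T$ is $\sqrt2$-Lipschitz on the sphere, so Lemma 2.5(ii) gives $w(T)\le\sqrt{2\delta(K)}$.

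For the indices of this block, write $q_j(x)=\sqrt{2/n}\,\langle G_j,xx^T\rangle$ with $G_j$ as in Definition 2.1. Let $S$ be the set of nonnegative unit vectors in $\mathbb R^{k_3}$, so that $w(S)\sim\sqrt{k_3/2}$. By Lemma 2.5(i) and (iii), the variable
$$W=\min_{X\in T}\max_{\lambda\in S}\sum_j\lambda_j\langle-G_j,X\rangle$$
has variance at most one, and
$$\mathbb EW\ge\big(\sqrt{5/2}-\sqrt2-o(1)\big)\sqrt\varepsilon\,n^{1/4}\to\infty.$$
Thus $W>0$ w.h.p. In that case every unit vector of $K$ has $q_j(x)<0$ for some $j$ in the block, and therefore $K_m=\{0\}$. ∎

### 3.4. Implementation issues

*(i) The choice of the splitting.* By Theorem 3.6, a splitting satisfying Assumption 1 affects the threshold only through $\nu$. The spectral splitting is therefore optimal among them. It absorbs $3\pi/2$ times as many constraints as the shift splitting.

*(ii) The choice of the initial point.* Well beyond these thresholds, a feasible point can be found by dropping the conservative term and solving one linear system. Fix a unit vector $e$, and let $d$ be the least-norm solution of
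$$d\perp e,\qquad q_k(e)+2\langle A_ke,d\rangle=\sqrt{2/n},\quad k=1,\dots,m.$$

**Proposition 3.8.** *For GOE data with $m=o(n/\sqrt{\log n})$, the point $n^{1/4}(e+d)$ is feasible for (1) w.h.p.*

*Proof.* By Lemma 2.4(i), the system reads $Bd=((1-\zeta_k)/\sqrt{2n})_k$, where $B$ is an $m\times(n-1)$ matrix with independent $N(0,1/n)$ entries. Its least singular value tends to one in probability [16], so $\|d\|^2=O_P(m/n)$. The compressions of the $A_k$ to $e^\perp$ are independent of $d$. Hence
$$q_k(e+d)=\sqrt{2/n}\,\big(1+\|d\|^2\zeta_k''\big)$$
with standard normal $\zeta_k''$. Since $\max_k|\zeta_k''|=O_P(\sqrt{\log n})$, w.h.p. all these values exceed $n^{-1/2}$. ∎

In particular, both restrictions in Definition 2.2 are needed for Theorem 3.7(ii). Without convexity one could keep the original constraints. With access to later data one could take every $C_k$ to consist of the point just found. For the same reason, the theorem does not limit methods that revisit the constraints, such as those of [12, 13].

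## 4. Numerical values

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Then $\psi(t)=(1+t^2)\Phi(t)+t\varphi(t)$, and $t_*$ solves $(1-t^2)\Phi(t)=t\varphi(t)$. Root finding and quadrature give
$$t_*\approx0.840,\qquad t_*/\psi(t_*)\approx0.5253,\qquad\Theta(\infty)\approx1.847.$$
The resulting thresholds are evaluations of (2), not simulation results.

| Convex approximation | Threshold for $m/\sqrt n$ |
|---|---|
| Shift splitting at one point | $\alpha(2)\approx0.74$ |
| Spectral splitting at one point | $\alpha(\nu_0)\approx3.50$ |
| Best one-pass approximation | $\alpha^*\approx12.31$ |

If each $C_k$ may depend on $A_k$ but not on the earlier matrices, our theorems place the best constant between $\alpha(\nu_0)$ and $\alpha^*$. We have not determined it.

## References

[1] A. A. Ahmadi and G. Hall, DC decomposition of nonconvex polynomials with algebraic techniques, *Math. Program.*, 169 (2018), 69–94.

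[2] D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, Living on the edge: Phase transitions in convex programs with random data, *Inf. Inference*, 3 (2014), 224–294.

[3] G. W. Anderson, A. Guionnet and O. Zeitouni, *An Introduction to Random Matrices*, Cambridge University Press, 2010.

[4] A. Barvinok and M. Rudelson, When a system of real quadratic equations has a solution, *Adv. Math.*, 403 (2022), 108391.

[5] I. M. Bomze and M. Locatelli, Undominated d.c. decompositions of quadratic functions and applications to branch-and-bound approaches, *Comput. Optim. Appl.*, 28 (2004), 227–245.

[6] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[7] S. Chatterjee, A new perspective on least squares under convex constraint, *Ann. Statist.*, 42 (2014), 2340–2381.

[8] E. Gardner, The space of interactions in neural network models, *J. Phys. A*, 21 (1988), 257–270.

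[9] Y. Gordon, Some inequalities for Gaussian processes and applications, *Israel J. Math.*, 50 (1985), 265–289.

[10] J. Gu, X. Xiao and L. Zhang, A subgradient-based convex approximations method for DC programming and its applications, *J. Ind. Manag. Optim.*, 12 (2016), 1349–1366.

[11] S. He, Z.-Q. Luo, J. Nie and S. Zhang, Semidefinite relaxation bounds for indefinite homogeneous quadratic optimization, *SIAM J. Optim.*, 19 (2008), 503–523.

[12] T. Lipp and S. Boyd, Variations and extension of the convex–concave procedure, *Optim. Eng.*, 17 (2016), 263–287.

[13] O. Mehanna, K. Huang, B. Gopalakrishnan, A. Konar and N. D. Sidiropoulos, Feasible point pursuit and successive approximation of non-convex QCQPs, *IEEE Signal Process. Lett.*, 22 (2015), 804–808.

[14] T. S. Motzkin and I. J. Schoenberg, The relaxation method for linear inequalities, *Canad. J. Math.*, 6 (1954), 393–404.

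[15] G. Muñoz, J. Paat and F. Serrano, A characterization of maximal homogeneous-quadratic-free sets, *Math. Program.*, 210 (2025), 641–668.

[16] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
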